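# CONSISTENT ESTIMATION IN FIXED DESIGN REGRESSION AND THE LAW OF THE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the existence of a consistent estimator depends on the error law in nonlinear regression with an arbitrary fixed design, a compact parameter space and regression functions continuous in the parameter. For bounded models with sup-norm entropy $O(\varepsilon^{-q})$, $q<2$, we prove an invariance principle. Whatever can be estimated consistently under normal errors of variance $\sigma^2$ can be estimated strongly consistently under martingale difference errors with conditional variances bounded by a smaller constant. The same holds under i.i.d. errors of any law with Fisher information greater than $\sigma^{-2}$, and here the exponent 2 cannot be increased. Without an entropy bound we determine, within any $\sigma$-compact family of densities, all sets that occur as the set of error laws under which a model admits a consistent estimator. They are exactly the $G_\delta$ sets that are upward closed in the less noisy order of information theory.

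*Key words and phrases:* Strong consistency, nonlinear regression, $\varepsilon_n$-minimisers, Fisher information, metric entropy, less noisy order.

## 1. Introduction

The aim of this paper is to find out how the existence of a consistent estimator in the model

$$Y_i=g_i(\theta_0)+Z_i,\qquad g_i(\theta)=g(x_i\mid\theta)\qquad(i=1,2,\dots)\tag{1.1}$$

depends on the distribution of the errors $Z_i$. The design points $x_i$ are deterministic and arbitrary.

In linear models the error law plays hardly any role (Lai *et al.* (1979)). For i.i.d. errors with a positive density of finite Fisher information, Wu (1981) deduced from a theorem of Shepp (1965) that consistent estimation in (1.1) requires

$$\sum_{i=1}^\infty\bigl(g_i(\theta)-g_i(\theta')\bigr)^2=\infty\qquad\text{for all }\theta\ne\theta'.\tag{1.2}$$

He proved sufficiency for finite parameter sets, and for compact ones under additional growth and Lipschitz conditions; see also Pollard and Radchenko (2006). Lachout, Liebscher and Vogel ((2005), Theorem 5.2) treated approximate M-estimators and dispensed with the Lipschitz conditions. In these results the requirement on the design is the same for all admissible error laws.

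Condition (1.2) is not sufficient in general, and under normal errors there may be a critical variance (Arias-Castro *et al.* (2008), Lev *et al.* (2015)). One may still hope for an exact criterion that is common to all reasonable error laws once their scale is adjusted. We show that an entropy bound decides whether this hope is justified. The results are the following.

(i) Let the model be bounded, with sup-norm entropy $O(\varepsilon^{-q})$ for some $q<2$. Then there is a number $I_c\in[0,\infty]$ such that consistent estimation is possible under every error law with Fisher information above $I_c$, and under no sufficiently smooth positive density with Fisher information below $I_c$. The positive part extends to unknown error laws, to martingale differences and to non-identifiable models.

(ii) Without an entropy bound, estimability passes from an error density $G$ to an error density $F$ in all models if and only if $F$ is less noisy than $G$. Apart from a topological condition, this is the only restriction on the set of densities under which a model can be estimated. For instance, there is a bounded one-parameter model that can be estimated under normal errors of every variance but under no logistic or Student errors. There is another model for which the reverse is true.

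(iii) Statement (i) can fail when the entropy exceeds $\varepsilon^{-2}$ by an arbitrarily slowly growing factor.

These are existence results. The estimators are $\varepsilon_n$-minimisers in the sense of Lachout *et al.* (2005), but their objective functions come from a minimax theorem. Nothing is claimed about ordinary least squares.

The closest relative of (i) known to me is the asymptotic equivalence of non-Gaussian and Gaussian regression for an equidistant design and smoothness above $1/2$ (Grama and Nussbaum (2002); compare Brown and Zhang (1998)). A reduction to Fisher information also occurs in low-rank matrix estimation (Krzakala *et al.* (2016)). Our comparison inequality needs no regularity of the design, and its error term does not depend on the sample size. The order in (ii) and its stability under products are due to Körner and Marton (1977). Csiszár and Körner (1978) showed that secret transmission is possible exactly when this order fails, and Zou *et al.* (2015) used such codes for secret sharing. We combine infinitely many codes so that their random keys become part of the parameter.

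Section 2 reduces consistency to a property of priors. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively. Three elementary inequalities are deferred to the Appendix.

## 2. General theory

Throughout, $(\Theta,d)$ is a compact metric space and each $g_i:\Theta\to\mathbb R$ is continuous. To include non-identifiable models we estimate $\tau(\theta_0)$, where $\tau$ is a continuous map into a metric space. Put $\Psi(\theta_0)=\{\theta:\tau(\theta)=\tau(\theta_0)\}$. Let $\mathcal E$ be a set of laws of the sequence $(Z_i)$, equipped with the weak topology.

DEFINITION 2.1. The map $\tau$ is *estimable under* $\mathcal E$ if there are Borel estimators $T_n(Y_1,\dots,Y_n)$ that converge to $\tau(\theta_0)$ in probability for every $\theta_0\in\Theta$ and every law in $\mathcal E$. *Estimable under $F$* refers to i.i.d. errors with the known law $F$.

A *prior* is a probability measure on $\Theta\times\mathcal E$ with compact support. It generates a random parameter $\vartheta$ and an error law, and then the sequence $Y=(Y_i)$. A sequence of *$\varepsilon_n$-minimisers* of functions $f_n$ satisfies $f_n(\hat\theta_n)\le\inf f_n+\varepsilon_n$ with $\varepsilon_n\to0$.

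The next lemma is a variant of the minimax argument in Kraft (1955) and in Lev *et al.* ((2015), Theorem 3.2).

LEMMA 2.1. *If $\mathcal E$ is $\sigma$-compact, the following statements are equivalent.*

(a) *$\tau$ is estimable under $\mathcal E$.*

(b) *Under every prior, $\tau(\vartheta)$ is almost surely a Borel function of $Y$.*

(c) *There are functions $f_n(\theta)$, continuous in $(\theta,Y_1,\dots,Y_n)$, such that for every $\theta_0$ and every law in $\mathcal E$, all sequences of $\varepsilon_n$-minimisers satisfy*
$$\lim_{n\to\infty}d(\hat\theta_n,\Psi(\theta_0))=0\qquad a.s.$$

PROOF. If (a) holds, then $T_n\to\tau(\vartheta)$ in probability under every prior. This gives (b). If (c) holds, we obtain (a) by choosing $1/n$-minimisers measurably from a countable dense set.

Assume (b). Embed $\tau(\Theta)$ in $[0,1]^{\mathbb N}$ and write $\tau=(\tau_1,\tau_2,\dots)$. Let compact sets $\mathcal E_k$ increase to $\mathcal E$. Let $T$ range over the continuous $[0,1]$-valued functions of finitely many observations.

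The risk $\mathbb E|T-\tau_j(\vartheta)|$ is convex in $T$, and it is continuous and affine on the compact convex set of priors on $\Theta\times\mathcal E_k$. By (b), its infimum over $T$ vanishes for each prior. The minimax theorem (Fan (1953)) therefore yields functions $T_{kj}$ with

$$\sup_{\Theta\times\mathcal E_k}\mathbb E|T_{kj}-\tau_j(\theta_0)|\le2^{-k}.\tag{2.1}$$

Choose $n_1<n_2<\cdots$ so that $T_{k1},\dots,T_{kk}$ use only the first $n_k$ observations. Put

$$f_n(\theta)=\sum_{j\le k}2^{-j}|\tau_j(\theta)-T_{kj}|\quad(n_k\le n<n_{k+1}),\qquad f(\theta)=\sum_{j\ge1}2^{-j}|\tau_j(\theta)-\tau_j(\theta_0)|.$$

Then $\mathbb E\sup_\theta|f_{n_k}-f|\le2^{1-k}$, so $f_n\to f$ uniformly almost surely. The continuous function $f$ has $\Psi(\theta_0)$ as its set of minimisers. Thus (c) follows, for example from Theorem 2.1 of Lachout *et al.* (2005). □

## 3. Regression models with an entropy bound

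Let $H(\varepsilon)$ be the logarithm of the least number of sets that cover $\Theta$ and on each of which every $g_i$ oscillates by at most $\varepsilon$. This is the entropy of $\Theta$ for the distance $\sup_i|g_i(\theta)-g_i(\theta')|$.

Following Huber (1981), we define the Fisher information $I(F)\in(0,\infty]$ of an arbitrary law $F$ by

$$\frac1{I(F)}=\inf\Bigl\{\int\psi^2\,dF:\ \psi\in C_c^\infty(\mathbb R),\ \int\psi'\,dF=1\Bigr\}.$$

CONDITION $\mathcal R_s$ ($0<s\le1$). The law $G$ has a positive density $p$. The ratios $L_a(z)=p(z-a)/p(z)$ satisfy, for some $\ell\in L^2(G)$ and some constant $K_0$,
$$\|L_a-1-a\ell\|_{L^2(G)}\le K_0|a|^{1+s}\qquad(|a|\le1).$$

This condition gives $\int\psi'\,dG=\int\psi\ell\,dG$, and hence $I(G)=\|\ell\|^2$. Normal, logistic and Student laws, including the Cauchy law, satisfy $\mathcal R_1$. Laplace laws satisfy $\mathcal R_{1/2}$.

THEOREM 3.1. *Suppose that the $g_i$ are uniformly bounded, that $G$ satisfies $\mathcal R_s$, and that*

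$$\int_0^1\varepsilon^{2s-1}H(\varepsilon)\,d\varepsilon<\infty.\tag{3.1}$$

*Let $\tau$ be estimable under $G$. Then $\tau$ is estimable, and statement* (c) *of Lemma* 2.1 *holds, under each of the following sets $\mathcal E$:*

(a) *the laws of all martingale difference sequences for which there is a constant $v<1/I(G)$ with $\mathbb E(Z_i^2\mid Z_1,\dots,Z_{i-1})\le v$ a.s. for all $i$;*

(b) *the i.i.d. laws with marginal in $\mathcal F$, where $\mathcal F$ is any weakly $\sigma$-compact set of laws $F$ with $I(F)>I(G)$, no two of which are translates of each other.*

COROLLARY 3.1. *Let the $g_i$ be uniformly bounded and let* (3.1) *hold for some $s\in(0,1]$. Put*
$$I_c=\inf\{\sigma^{-2}:\tau\text{ is estimable under }N(0,\sigma^2)\},\qquad\inf\emptyset=\infty.$$
*Then $\tau$ is estimable under every law $F$ with $I(F)>I_c$. It is not estimable under any law $F$ that satisfies $\mathcal R_s$ and $I(F)<I_c$.*

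The corollary follows from part (b) with a one-point set $\mathcal F$. For the first assertion take $G$ normal, and for the second take the member of $\mathcal F$ normal.

*Remark 1.* If $\Theta\subset\mathbb R^k$ and the $g_i$ satisfy a common Hölder condition, then $H(\varepsilon)=O(\log(1/\varepsilon))$, and (3.1) holds for every $s$. If the regression functions lie in a Hölder ball of order $\beta$ on $[0,1]^k$, then (3.1) holds for every design provided that $\beta>k/(2s)$.

*Remark 2.* The estimator in (b) does not use the true $F$. Since $\{F:I(F)>I(G)\}$ is weakly open, $\mathcal F$ may consist of all its members with mean zero and finite variance. It may also consist of all its symmetric members with a finite absolute moment of some positive order.

*Remark 3.* Example 2 below shows that every $I_c\in(0,\infty)$ occurs in Lipschitz models. The case $I(F)=I_c$ is not decided here.

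The proof rests on an inequality for finite samples. Suppose there are a Borel function $\psi$ and constants $v,K>0$ such that, almost surely, the conditional law $P$ of each $Z_i$ given the earlier errors satisfies

$$\Bigl|\int\psi(z+a)\,dP(z)-a\Bigr|\le Ka^2,\qquad\int\psi(z+a)^2\,dP(z)\le v+Ka^2\qquad(|a|\le1).\tag{3.2}$$

Given a prior, put $Y_i'=g_i(\vartheta)+Z_i'$, where the $Z_i'$ are i.i.d. with law $G$ and independent of everything else. For a Borel function $U$ of $\vartheta$ with values in $[0,1]$, write
$$R(\,\cdot\,)=\mathbb E\bigl(U-\mathbb E(U\mid\cdot\,)\bigr)^2.$$

PROPOSITION 3.1. *Let $G$ satisfy $\mathcal R_s$. Consider a prior whose error laws all satisfy* (3.2) *with the same $\psi$, $K$ and $v<1/I(G)$. Suppose that there are constants $\xi_i$ with $|g_i(\vartheta)-\xi_i|\le\delta\le1/2$ a.s. for $m<i\le n$. Then*

$$R(Y_{m+1},\dots,Y_n)\le R(Y'_{m+1},\dots,Y'_n)+C\int_0^{2\delta}\varepsilon^{2s-1}H(\varepsilon)\,d\varepsilon,\tag{3.3}$$

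*where $C$ depends only on $G$, $s$, $v$ and $K$.*

PROOF. We may take $\xi_i=0$. Write $X_i=g_i(\vartheta)$.

(i) We exchange the observations one at a time. Let
$$M_i=R(Y_{m+1},\dots,Y_i,Y'_{i+1},\dots,Y'_n),\qquad\mathcal W_i=\sigma(Y_{m+1},\dots,Y_{i-1},Y'_{i+1},\dots,Y'_n).$$
Then $M_i=R(\mathcal W_i,Y_i)$ and $M_{i-1}=R(\mathcal W_i,Y_i')$. Property (3.2) is preserved under mixing, so it holds for the conditional law of $Z_i$ given $(U,X_i,\mathcal W_i)$. Lemmas A.1 and A.2, with $2\eta=1/v-I(G)$, give

$$M_i-M_{i-1}\le C_1\mathbb E|X_i-\mathbb E(X_i\mid\mathcal W_i)|^{2+2s}\le16\,C_1\mathbb E|X_i-\hat X_i|^{2+2s}\tag{3.4}$$

for any $\mathcal W_i$-measurable $\hat X_i$. The second step uses the fact that conditional expectation is a contraction in $L^{2+2s}$.

(ii) We now construct predictors $\hat X_i$ with a small total error. The function $h(a)=\mathbb E\tanh(a+Z_1')$ satisfies $c_0\le h'\le1$ on $[-1/2,1/2]$ for some $c_0>0$. Put
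$$\mathcal H_i=\sigma(Y'_{i+1},\dots,Y'_n),\qquad\hat X_i=h^{-1}\bigl(\mathbb E(h(X_i)\mid\mathcal H_i)\bigr),\qquad\Delta_i=|h(X_i)-h(\hat X_i)|.$$
Then $\mathcal H_i\subset\mathcal W_i$ and $c_0|X_i-\hat X_i|\le\Delta_i\le2\delta$.

Fix $\varepsilon$ with $H(\varepsilon)<\infty$. Partition $\Theta$ into at most $e^{H(\varepsilon)}$ Borel sets on which all $g_i$ oscillate by at most $\varepsilon$. Let $Q$ be the index of the set containing $\vartheta$, and put
$$B_i=\mathbb E(h(X_i)\mid\mathcal H_i,Q)-\mathbb E(h(X_i)\mid\mathcal H_i).$$
The first term is within $\varepsilon$ of $h(X_i)$, so $|B_i|\ge(\Delta_i-\varepsilon)_+$.

In both terms $h(X_i)$ may be replaced by $\tanh Y_i'$. Pinsker's inequality therefore gives $\mathbb EB_i^2\le2\,\mathrm{MI}(Q;Y_i'\mid\mathcal H_i)$, where MI denotes mutual information. By the chain rule, these mutual informations add up to at most the Shannon entropy of $Q$. Hence

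$$\sum_{i=m+1}^n\mathbb E(\Delta_i-\varepsilon)_+^2\le2H(\varepsilon).\tag{3.5}$$

For $x\ge0$ we have $\int_0^\infty\varepsilon^{2s-1}(x-\varepsilon)_+^2\,d\varepsilon=c_sx^{2+2s}$ with a constant $c_s>0$. Integrating (3.5) thus yields
$$c_s\sum_{i=m+1}^n\mathbb E\Delta_i^{2+2s}\le2\int_0^{2\delta}\varepsilon^{2s-1}H(\varepsilon)\,d\varepsilon.$$
Summation of (3.4) completes the proof. □

PROOF OF THEOREM 3.1. In case (a), the laws with a given bound $v$ form a compact set. Indeed, they are tight, the martingale property passes to weak limits by uniform integrability, and the variance bound passes by Fatou's lemma. So $\mathcal E$ is $\sigma$-compact in both cases. We fix a prior and verify statement (b) of Lemma 2.1 for each coordinate $U=\tau_j(\vartheta)$.

(i) By (3.1), $H(\varepsilon)$ is finite for every $\varepsilon>0$. Hence the bounded sequence $(g_i)$ is relatively compact in $C(\Theta)$. Let $\Gamma$ be the set of its subsequential limits, and let $(\gamma_k)$ be dense in $\Gamma$. Then
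$$\delta_m:=\sup_{i>m}\,\min_{\gamma\in\Gamma}\|g_i-\gamma\|_\infty\longrightarrow0.$$
Let $S$ consist of the sequence $(\gamma_k(\vartheta))_k$ and, in case (b), also of the marginal error law $F$.

We claim that $S$ is almost surely a Borel function of $Y$. Take a subsequence along which $g_i\to\gamma_k$. In case (a), the averages of the corresponding $Y_i$ converge to $\gamma_k(\vartheta)$ by the martingale strong law. In case (b), their empirical distributions converge weakly to the translate of $F$ by $\gamma_k(\vartheta)$. By assumption this translate determines the pair $(F,\gamma_k(\vartheta))$. It does so continuously, because the pair ranges over a compact set. This proves the claim.

(ii) Condition the prior on a value of $S$. Then all functions in $\Gamma$ are constant on the support of $\vartheta$. Consequently there are constants $\xi_i$ with $|g_i(\vartheta)-\xi_i|\le\delta_m$ for $i>m$.

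Moreover, (3.2) holds with some $v<1/I(G)$. In case (a) take $\psi(z)=z$. Here we may assume a common bound $v$, since the proof of Lemma 2.1 only uses priors on the compact sets $\Theta\times\mathcal E_k$, and we choose each $\mathcal E_k$ to be given by one such bound. In case (b), the law $F$ is now fixed. Choose $\psi_0\in C_c^\infty$ with $\int\psi_0'\,dF=1$ and $\int\psi_0^2\,dF<v<1/I(G)$. By Taylor's formula, $\psi=\psi_0-\int\psi_0\,dF$ satisfies (3.2) for large $K$.

(iii) Since $\tau$ is estimable under $G$, there is a Borel function $\phi$ with $U=\phi(Y')$ a.s. under the conditioned prior. The density of $G$ is positive. Hence the conditional law of $(Y'_1,\dots,Y'_m)$, given $\vartheta$ and the remaining $Y_i'$, is equivalent to Lebesgue measure. By Fubini's theorem there is a fixed $y\in\mathbb R^m$ with $U=\phi(y,Y'_{m+1},Y'_{m+2},\dots)$ a.s. Martingale convergence now shows that $R(Y'_{m+1},\dots,Y'_n)\to0$ as $n\to\infty$, for every $m$.

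In (3.3) take $\delta=\delta_m$, and let first $n\to\infty$ and then $m\to\infty$. We obtain $R(Y)=0$ under the conditioned prior. Under the original prior this means $R(Y,S)=0$, and (i) gives $R(Y)=0$. □

## 4. Regression models without an entropy bound

In this section $\tau$ is the identity. Error laws are identified with their densities and carry the $L^1$ topology. Let $J$ be a non-degenerate closed interval, possibly unbounded. A *$J$-model* is a model (1.1) in which all $g_i$ take values in $J$. We write $D(P\|Q)$ for the Kullback–Leibler divergence and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

DEFINITION 4.1. The density $F$ is *less noisy* than $G$ on $J$ (symbol: $F\succeq_JG$) if
$$D(\mu*F\,\|\,\nu*F)\ge D(\mu*G\,\|\,\nu*G)$$
for all probability measures $\mu,\nu$ with the same finite support in $J$.

THEOREM 4.1. *Let $\mathcal F$ be a $\sigma$-compact set of densities, and let $\mathcal S\subset\mathcal F$. There is a $J$-model with*
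$$\mathcal S=\{F\in\mathcal F:\ \theta\text{ is estimable under }F\}$$
*if and only if both of the following conditions hold:*

(a) *$\mathcal S$ is a $G_\delta$ subset of $\mathcal F$;*

(b) *$G\in\mathcal S$, $F\in\mathcal F$ and $F\succeq_JG$ imply $F\in\mathcal S$.*

*In that case the model can be chosen with $\Theta=[0,1]$ and all $g_i$ infinitely differentiable.*

*Remark 4.* One may take for $\mathcal F$ all densities with finite variance and finite Fisher information. Indeed, bounds on the second moment and on the Fisher information define a compact subset of $L^1$.

We build the model from finite blocks. A *code* for a finite message set $\mathcal M$ consists of a finite probability space $\mathcal K$ of keys and a map $c:\mathcal M\times\mathcal K\to J^n$. Its output is $c(m,\kappa)+(Z_1,\dots,Z_n)$.

The code is *$\eta$-readable* under $G$ if some function of the output equals $m$ with probability at least $1-\eta$, for every $m$ and **every** $\kappa$. It is *$\eta$-opaque* under $F$ if, with a random key, the output laws of any two messages are within distance $\eta$. A message of $b$ bits can be sent by $b$ one-bit codes with independent keys. This multiplies both errors by at most $b$.

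The next construction is a form of pulse position coding (cf. Verdú (1990)).

LEMMA 4.1. *Suppose that $F\not\succeq_JG$. Then there are open sets $\mathcal V\ni F$ and $\mathcal U\ni G$ with the following property. For every $\eta>0$, some one-bit code is $\eta$-opaque under all members of $\mathcal V$ and $\eta$-readable under all members of $\mathcal U$.*

PROOF. Choose $\mu,\nu$ with a common finite support $A\subset J$ such that $k(F')=D(\mu*F'\|\nu*F')$ satisfies $6\gamma:=k(G)-k(F)>0$. For every density $F'$, the log-likelihood ratio of $\mu*F'$ to $\nu*F'$ is bounded in absolute value by $B=\max_{a\in A}|\log(\mu\{a\}/\nu\{a\})|$. The function $x\log(x/y)$ is Lipschitz on the cone $e^{-B}\le x/y\le e^B$. Hence $k$ is continuous, and $\mathcal V=\{F':k(F')<k(F)+\gamma\}$ is open.

A word consists of $N=\lceil e^{n(k(F)+3\gamma)}\rceil$ slots of length $n$. For message 0, all entries are drawn independently from $\nu$. For message 1, the entries of one uniformly chosen slot are drawn from $\mu$ instead. Apply Lemma A.3 with $T=e^{n(k(F)+2\gamma)}$, together with Chebyshev's inequality. For all $F'\in\mathcal V$, the two output laws are within distance $B^2/(n\gamma^2)+e^{-n\gamma/2}$.

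Let $h$, with $|h|\le B$, be the log-likelihood ratio belonging to $G$. Put
$$u_{G'}(a)=\int h(a+z)\,dG'(z),\qquad w_{G'}(a)=\int e^{h(a+z)}\,dG'(z).$$
Then $\int u_G\,d\mu=k(G)$ and $\int w_G\,d\nu=1$. Let $\mathcal U$ be the open set of densities $G'$ with $u_{G'}>u_G-\gamma/2$ and $w_{G'}<e^{\gamma/2}w_G$ on $A$.

Call a word for message 0 good if the sum over its slots of the products $\prod_iw_G(a_i)$ is at most $nN$. Call a word for message 1 good if $\sum_iu_G(a_i)\ge n(k(G)-\gamma/2)$ in the chosen slot. By the inequalities of Markov and Chebyshev, bad words have probability $O(1/n)$. Condition both input laws on the good words, and let the key be a pair of independent words from these two laws. The output laws change by $O(1/n)$, uniformly in the error law.

Decode as 1 if some slot has $\sum_ih(Y_i)>n(k(G)-2\gamma)$. Let $G'\in\mathcal U$. For a good word of message 0, Markov's inequality bounds the error probability by
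$$nNe^{n\gamma/2}e^{-n(k(G)-2\gamma)}\le2ne^{-n\gamma/2}.$$
For a good word of message 1, the sum in the chosen slot has mean at least $n(k(G)-\gamma)$. The error probability is then at most $B^2/(n\gamma^2)$. It remains to take $n$ large. □

LEMMA 4.2. *Let $E$ be a non-empty compact set of densities, none of which is less noisy than $G$ on $J$. Then $G$ has an open neighbourhood $\mathcal U$ with the following property. For every finite $\mathcal M$ and every $\eta>0$, some code is $\eta$-opaque throughout $E$ and $\eta$-readable throughout $\mathcal U$.*

PROOF. Cover $E$ by sets $\mathcal V_1,\dots,\mathcal V_r$ from Lemma 4.1, and let $\mathcal U$ be the intersection of the corresponding sets $\mathcal U_t$. It suffices to send one bit $m$. Choose bits $m_1,\dots,m_r$ uniformly subject to $\sum m_t\equiv m\pmod2$. Send $m_t$ by the $t$-th code, with error $\eta'$ and an independent key.

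The combined code is $r\eta'$-readable on $\mathcal U$. If $F\in\mathcal V_t$, sending 0 in place of $m_t$ changes the output law by at most $\eta'$. After this change the law does not depend on $m$. So the code is $2\eta'$-opaque on $E$, and we take $\eta'=\eta/(2r)$. □

A regression model has no random keys, so we make the keys part of the parameter. Fix integers $0\le k(j)<j$. The parameter is a sequence of digits $\theta_j=(u_j,\kappa_j)\in\{0,1\}\times\mathcal K_j$, with the product topology. Recursively, $c_j$ is a code with key space $\mathcal K_j$ for the message $(\theta_1,\dots,\theta_{k(j)})$. The sequence $(g_i(\theta))_i$ is the concatenation of the blocks

$$c_j\bigl((\theta_1,\dots,\theta_{k(j)}),\kappa_j\bigr),\qquad j=1,2,\dots\tag{4.1}$$

Put $\eta_j=2^{-j-2}$.

LEMMA 4.3. *In the model* (4.1) *the following statements hold.*

(a) *If $c_j$ is $\eta_j$-readable under $G$ along a subsequence with $k(j)\to\infty$, then $\theta$ is estimable under $G$.*

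(b) *If there is a $k_0\ge1$ such that $c_j$ is $\eta_j$-opaque under $F$ whenever $k(j)\ge k_0$, then $\theta$ is not estimable under $F$.*

PROOF. (a) By the Borel–Cantelli lemma, almost surely all but finitely many blocks of the subsequence are decoded correctly.

(b) Let the keys and the fair bits $u_j$ be independent, and condition on $u_{k_0}$. Consider the first $N$ blocks. In each block with $k(j)\ge k_0$, replace the message by a fixed one, proceeding in decreasing order of $j$.

When block $j$ is reached, the key $\kappa_j$ occurs in no other block. Indeed, earlier blocks involve only earlier digits, and the later messages not yet replaced involve only $\theta_1,\dots,\theta_{k_0-1}$, while $j>k_0$. Thus this replacement changes the law of the data by at most $\eta_j$.

After all replacements the data do not involve $u_{k_0}$. Hence the laws given $u_{k_0}=0$ and given $u_{k_0}=1$ are within distance $2\sum_j\eta_j=1/2$, for every $N$. A consistent estimator would force this distance to tend to 1. □

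PROOF OF THEOREM 4.1. *Necessity.* By Lemma 2.1 and (2.1), $\theta$ is estimable under $F$ exactly when, for all $j$ and $k$, some $[0,1]$-valued function $T$ of finitely many observations satisfies $\sup_{\theta_0}\mathbb E|T-\tau_j(\theta_0)|<1/k$. For fixed $T$ this supremum is continuous in $F$. This proves (a).

Now let $F\succeq_JG$, and let $Z\sim F$ and $Z'\sim G$ be independent of a pair $(U,X)$ with values in $\{0,1\}\times J$. Then

$$\mathrm{MI}(U;X+Z)\ge\mathrm{MI}(U;X+Z').\tag{4.2}$$

If the two conditional laws of $X$ have the same finite support, this follows by writing mutual information as an average of divergences. The general case follows by approximation, since translation is continuous in $L^1$ and mutual information with a binary variable is continuous in total variation.

Fix a prior and a Borel set $A\subset\Theta$, and put $U=1_A(\vartheta)$. Exchange the first $n$ observations one at a time, applying (4.2) conditionally on the others. It follows that the conditional entropy of $U$ given $n$ observations is no larger under $F$ than under $G$. If $G\in\mathcal S$, this entropy tends to zero. So under $F$ every $1_A(\vartheta)$, and hence $\vartheta$ itself, is almost surely a function of $Y$. Lemma 2.1 gives (b).

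*Sufficiency.* Fix $a_0<a_1$ in $J$. For $\mathcal S=\emptyset$ take $g_i=a_0$. For $\mathcal S=\mathcal F$ take $g_i(\theta)=a_0+(a_1-a_0)\theta$.

Otherwise, by (a), $\mathcal F\setminus\mathcal S$ is the union of non-empty compact sets $E_0\subset E_1\subset\cdots$. By (b), Lemma 4.2 applies to each $E_k$ and each $G\in\mathcal S$. For fixed $k$, countably many of the resulting neighbourhoods cover the separable space $\mathcal S$. Call them $\mathcal U_{k1},\mathcal U_{k2},\dots$

For $j=2^k(2l-1)$ put $k(j)=k$. Choose $c_j$ to be $\eta_j$-opaque on $E_k$ and $\eta_j$-readable on $\mathcal U_{kl}$. By Lemma 4.3, the model (4.1) is estimable under every member of $\mathcal S$ and under no other member of $\mathcal F$.

Finally, identify the parameter space of this model with a Cantor set $\Theta_0\subset(0,1)$. Each $g_i$ is locally constant on $\Theta_0$, so it extends to a smooth function from $[0,1]$ to $J$. Let $\beta:[0,1]\to[0,1]$ be smooth and vanish exactly on $\Theta_0$. Insert each of the regression functions
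$$a_0+(a_1-a_0)\beta(\theta),\qquad a_0+(a_1-a_0)\theta\beta(\theta)$$
infinitely often. Under any known error law, the new observations reveal whether $\theta\in\Theta_0$, and they determine $\theta$ if it is not. On $\Theta_0$ their law does not depend on $\theta$. By Lemma 2.1 the enlarged model has the same set $\mathcal S$. □

COROLLARY 4.1. *Let $F$ and $G$ be densities.*

(a) *Estimability of $\theta$ under $G$ implies estimability under $F$ in all $J$-models if and only if $F\succeq_JG$.*

(b) *If $F$ is not a translate of $G$, there is a bounded model with $\Theta=[0,1]$ and smooth $g_i$ in which $\theta$ is estimable under exactly one of them.*

PROOF. Part (a) is Theorem 4.1 for $\mathcal F=\{F,G\}$. For (b) it suffices to show that $F\succeq_{\mathbb R}G\succeq_{\mathbb R}F$ forces $F$ to be a translate of $G$. (Compare Torgersen (1972) on equivalent translation experiments.)

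Let $\nu$ be uniform on a finite set $A\ni0$, and let $p$ be either density. Put $V_a=p(W-a)/(\nu*p)(W)$ for $a\in A$, where $W\sim\nu*p$. For a signed measure $\lambda$ on $A$ of total mass zero and small $t$,
$$D\bigl((\nu+t\lambda)*p\,\|\,\nu*p\bigr)=\sum_{k\ge2}\frac{(-t)^k}{k(k-1)}\,\mathbb E\langle\lambda,V\rangle^k.$$
Also $\mathbb E\langle\lambda,V\rangle=0$ and $\langle\nu,V\rangle=1$. So the bounded vector $V$ has the same law for both densities. Weighting this law by $V_0$, we see that the same is true of $(p(Z-a)/p(Z))_{a\in A}$, where $Z\sim p$.

Now take independent standard normal points $a_1,a_2,\dots$, independent of $Z$. The sequence $(a_j,p(Z-a_j)/p(Z))_j$ has the same law for both densities. Its limiting empirical distribution determines the function $p(Z-\cdot)/p(Z)$ almost everywhere. Hence there are $z,z'$ such that $F(z-\cdot)$ and $G(z'-\cdot)$ are proportional almost everywhere. Both integrate to one, so they coincide. □

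*Example 1.* Adjusting the scale does not remove the dependence on the error law. Let $J=[-1,1]$, and suppose $F\succeq_JG$ with both densities positive. Let $\lambda$ be a finitely supported signed measure on $J$ of total mass zero. In Definition 4.1 take $\mu=\nu+t\lambda$ and let $t\to0$. Then let $\nu$ tend to the point mass at 0, keeping its support fixed. Using $\nu*F\ge\nu\{0\}F$ and Fatou's lemma, we get $\int(\lambda*G)^2/G\le\int(\lambda*F)^2/F$. By the Cauchy–Schwarz inequality,

$$\Bigl|\iint\phi(a+z)\,dG(z)\,d\lambda(a)\Bigr|^2\le\int|\phi|^2\,dG\cdot\Bigl\|\int L_a\,d\lambda(a)\Bigr\|^2_{L^2(F)},\tag{4.3}$$

where the ratios $L_a$ belong to $F$.

First let $F=N(0,\sigma^2)$. Take $\phi(z)=e^{\mathrm itz}$, and let $\lambda$ run through $k$-th difference quotients at 0. The characteristic function of $G$ then satisfies $t^{2k}|\hat G(t)|^2\le k!\,\sigma^{-2k}$ for all $k$. Hence $|\hat G(t)|^2\le2e^{-\sigma^2t^2/2}$, and the density $G$ is entire. So $G$ is neither logistic nor Student.

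Next let $F$ be logistic or Student, let $G$ be normal, and take $\phi(z)=e^{tz}$. By (4.3) and the Riesz representation theorem, some $\chi\in L^2(F)$ satisfies
$$\int\chi L_a\,dF=e^{ta}+\text{const}\qquad(a\in J).$$
The function $(\log F)'$ is holomorphic and bounded, say by $b$, in a strip around the real axis. So the left side is real analytic on $\mathbb R$ and of order $O(e^{b|a|})$. For $t>b$ this is a contradiction.

Now let $\mathcal F$ consist of the centred normal, logistic and Student densities of all scales. Theorem 4.1 applies both to its normal members and to their complement. This gives the two models announced in (ii) of the Introduction.

*Example 2.* For centred normal laws, (4.3) with $\phi(z)=z$ shows that a less noisy law cannot have a larger variance. So for any $\sigma_c\in(0,\infty)$, Theorem 4.1 gives a bounded smooth model on $[0,1]$ that is estimable under $N(0,\sigma^2)$ exactly when $\sigma<\sigma_c$.

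Replace the $i$-th observation by $N_i^2$ observations with regression function $g_i/N_i$, where $N_i\ge\|g_i'\|_\infty$ is a positive integer. By sufficiency of the mean, nothing changes under normal errors. The new model has Lipschitz constant at most 1, satisfies (1.2), and has $I_c=\sigma_c^{-2}$.

Corollary 3.1 now gives its thresholds for other error laws. The critical variance for Laplace errors is $2\sigma_c^2$, and the critical scale for Cauchy errors is $\sigma_c/\sqrt2$.

## 5. Sharpness of the entropy bound

For normal $G$, condition (3.1) holds when $H(\varepsilon)=O(\varepsilon^{-2}|\log\varepsilon|^{-r})$ with $r>1$. This cannot be weakened by much more than the logarithmic factor.

THEOREM 5.1. *Let $\omega(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. There is a bounded model with $H(\varepsilon)\le\omega(\varepsilon)\varepsilon^{-2}$ for all small $\varepsilon$ in which $\theta$ is estimable under $G=N(0,1)$, but not under the centred logistic law $F$ with $I(F)=25/24$.*

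PROOF. For a density $p$ put $I_2=\int(p'')^2/p$. The standard logistic density, with distribution function $u$, has $p'/p=1-2u$ and $p''/p=1-6u+6u^2$. At scale $b$ it therefore has $I=1/(3b^2)$ and $I_2=1/(5b^4)$. For $b^2=8/25$ we obtain
$$I(F)=25/24>1=I(G),\qquad I_2(F)=125/64<1.96,\qquad I_2(G)=2.$$

(i) We claim that for every $\eta>0$ there is a constant $A$ with the following property. For all small $a>0$, some one-bit code with entries in $\{0,\pm a\}$ and at most $\exp(Aa^{-2})$ keys is $\eta$-readable under $G$ and $\eta$-opaque under $F$.

Use $N=\lceil e^{1.98t}\rceil$ slots of length $n=\lceil8ta^{-4}\rceil$. For message 0 all entries vanish. For message 1, a uniformly chosen slot is filled with independent fair signs $\pm a$. For both error laws,
$$\tfrac12(L_a+L_{-a})=1+\tfrac12a^2p''/p+o(a^2)\quad\text{in }L^2(p),\qquad n(a^2/2)^2\to2t.$$
Hence, as $a\to0$, the log-likelihood ratio of the filled slot converges in law to $N(tI_2,2tI_2)$. This is local asymptotic normality combined with Le Cam's third lemma (van der Vaart (1998), Theorem 7.2 and Example 6.7).

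Under $F$, apply Lemma A.3 with $T=e^{1.97t}$. For fixed large $t$ and all small $a$, the code is $\eta/2$-opaque.

Under $G$, decode as 1 if the likelihood ratio of some slot exceeds $e^{1.99t}$. For message 0 the error probability is at most $Ne^{-1.99t}$. For message 1 it tends to $\mathbb P\{N(2t,4t)\le1.99t\}$. Both are below $\eta/2$ for large $t$. The likelihood ratio $\prod_ie^{-a^2/2}\cosh(aY_i)$ is even in each $Y_i$, so its law is the same for every sign vector. The code is therefore $\eta$-readable for small $a$.

It remains to reduce the number of sign vectors, which we do by random selection (cf. Han and Verdú (1993)). Draw $M$ of them independently. Under $F$, the likelihood ratio of any one of them against the empty slot has second moment at most $(1+Ca^2)^n$. So the expected distance between the average of their $M$ output laws and the full mixture is at most $(e^{Cna^2}/M)^{1/2}$. For $M=\lceil4\eta^{-2}e^{Cna^2}\rceil$, some selection achieves distance at most $\eta/2$. The resulting code has $NM\le\exp(Aa^{-2})$ keys, which proves the claim.

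(ii) Consider the model (4.1) with $k(j)=j-1$. Build $c_j$ bit by bit from the codes in (i), with amplitude $a_j$, so that it is $\eta_j$-readable under $G$ and $\eta_j$-opaque under $F$. Lemma 4.3 gives the two assertions on estimability.

The first $j$ digits take at most $\exp(A_ja_j^{-2})$ values, where $A_j$ is known before $a_j$ is chosen. Take $a_j<a_{j-1}/2$ so small that the codes exist and $4A_j\le\omega(\varepsilon)$ for all $\varepsilon<2a_j$. If two parameters share their first $j$ digits, their regression values differ by at most $2a_{j+1}$. Hence for $2a_{j+1}\le\varepsilon<2a_j$,
$$H(\varepsilon)\le A_ja_j^{-2}\le4A_j\varepsilon^{-2}\le\omega(\varepsilon)\varepsilon^{-2}.\qquad\square$$

## Appendix

In the first two lemmas, $0\le U\le1$, $|X|\le1/2$, $0<s\le1$, and $\mathcal W$ is a $\sigma$-field. The risk $R$ is defined as in Section 3. We put
$$\tilde U=U-\mathbb E(U\mid\mathcal W),\qquad\tilde X=X-\mathbb E(X\mid\mathcal W),\qquad c=\mathbb E(\tilde U\tilde X\mid\mathcal W).$$

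LEMMA A.1. *Let $G$ satisfy $\mathcal R_s$, and let $Z'\sim G$ be independent of $(U,X,\mathcal W)$. For every $\eta>0$ there is a $C=C(G,s,\eta)$ with*
$$R(\mathcal W)-R(\mathcal W,X+Z')\le(I(G)+\eta)\,\mathbb Ec^2+C\,\mathbb E|\tilde X|^{2+2s}.$$

PROOF. We argue conditionally on $\mathcal W$, so we may take $\mathcal W$ trivial and observe $\tilde X+Z'$. Put
$$A(z)=\mathbb E\,\tilde UL_{\tilde X}(z),\qquad B(z)=\mathbb E\,L_{\tilde X}(z),\qquad r=K_0\mathbb E|\tilde X|^{1+s}.$$
By Bayes' formula the left side equals $\int A^2/B\,dG$. We have $|A|\le B$. Condition $\mathcal R_s$ gives $\|A-c\ell\|\le r$ and $\|B-1\|\le r$ in $L^2(G)$.

Let $0<\alpha<1$. On the set $\{B<1-\alpha\}$ the integrand is at most 1, and this set has $G$-measure at most $r^2/\alpha^2$. Therefore
$$\int\frac{A^2}B\,dG\le\frac{\bigl(|c|\sqrt{I(G)}+r\bigr)^2}{1-\alpha}+\frac{r^2}{\alpha^2}\le\frac{1+\alpha}{1-\alpha}I(G)c^2+C_\alpha r^2.$$
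Choose $\alpha$ small and use $r^2\le K_0^2\mathbb E|\tilde X|^{2+2s}$. □

LEMMA A.2. *Let the conditional law of $Z$ given $(U,X,\mathcal W)$ satisfy* (3.2). *For every $\eta>0$ there is a $C=C(v,K,\eta)$ with*
$$R(\mathcal W)-R(\mathcal W,X+Z)\ge(1/v-\eta)\,\mathbb Ec^2-C\,\mathbb E|\tilde X|^{2+2s}.$$

PROOF. The variable $\mathbb E(U\mid\mathcal W)+(c/v)\psi(Z+\tilde X)$ is a predictor of $U$ based on $\mathcal W$ and $X+Z$. So the left side is at least
$$\frac2v\,\mathbb E\,c\,\tilde U\psi(Z+\tilde X)-\frac1{v^2}\,\mathbb E\,c^2\psi(Z+\tilde X)^2.$$
Since $|\tilde U|$, $|\tilde X|$ and $|c|$ are at most 1, (3.2) bounds this from below by
$$\frac1v\,\mathbb Ec^2-K'\,\mathbb E|c|\tilde X^2,\qquad K'=\frac{2K}v+\frac K{v^2}.$$
Finally, $K'|c|\tilde X^2\le\eta c^2+K'^2\tilde X^4/(4\eta)$ and $\tilde X^4\le|\tilde X|^{2+2s}$. □

LEMMA A.3. *Let $P\ll Q$ be probability measures, and let $L=dP/dQ$. Let $\bar P$ be the average of the $N$ product measures with one factor $P$ and $N-1$ factors $Q$. Then for every $T>0$,*
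$$\|\bar P-Q^{\otimes N}\|\le P\{L>T\}+\tfrac12\sqrt{T/N}.$$

PROOF. Under $Q^{\otimes N}$, the density of $\bar P$ is the mean of $N$ independent copies of $L$. Split $L=L1_{\{L\le T\}}+L1_{\{L>T\}}$. The mean of the first parts has variance at most $T/N$. The mean of the second parts is non-negative and has expectation $P\{L>T\}$. Hence the $L^1$ distance of the density from 1 is at most $\sqrt{T/N}+2P\{L>T\}$. □
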